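# A LONG-STEP CORRECTOR-PREDICTOR ALGORITHM FOR CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION WITH LOGARITHMICALLY MANY NEWTON MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic corrector-predictor algorithm for convex quadratic semidefinite optimization with matrices of order $n$ and $m$ constraints. It starts from a strictly feasible pair $(X^0,S^0)$ near the central path. For each $\tau\in[1,n]$ it reaches duality gap $\varepsilon$ in $O(\sqrt{n/\tau}\,L+\log\tau)$ iterations, where $L=1+\log(X^0\bullet S^0/\varepsilon)$. An iteration uses one Newton matrix, $O(\tau\log n)$ solves with that matrix, and $O(\tau\log n)$ spectral decompositions of order $n$. Thus $O(L+\log n)$ Newton matrices suffice, in place of $O(\sqrt n\,L)$. If the quadratic term is $\Omega(X)=\sum_{i=1}^l H_i^TXH_i$, the whole run takes $\tilde O((l\,n^{33/8+\zeta}+mn^3)L)$ operations in exact real arithmetic, for every fixed $\zeta>0$. For bounded $l$ and $m\le n$, the exponent $33/8$ is below the best known exponent $9/2$ for inverting a single dense Newton matrix.

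**Keywords:** convex quadratic semidefinite optimization; corrector-predictor algorithm; iteration complexity; arithmetic complexity.

## 1. Introduction

The subject of this paper is the convex quadratic semidefinite optimization (CQSDO) problem

$$
(P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet\Omega(X):\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\Big\},
$$

together with its dual

$$
(D)\qquad \max\Big\{b^Ty-\tfrac12X\bullet\Omega(X):\ \sum_{i=1}^m y_iA_i-\Omega(X)+S=C,\ X,S\succeq0\Big\}.
$$

The data $A_i$ and $C$ lie in the space $\mathbf S^n$ of real symmetric matrices, which has dimension $N=n(n+1)/2$ and inner product $A\bullet B=\mathrm{Tr}(AB)$. The linear operator $\Omega$ on $\mathbf S^n$ is self-adjoint and positive semidefinite. Our iteration bound holds for every such operator. Our sharpest arithmetic bound concerns the class studied in [8], [20], namely

$$
\Omega(X)=\sum_{i=1}^l H_i^TXH_i,\qquad H_i\in\mathbb R^{n\times n},\quad 1\le l\le n^2. \tag{1}
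$$

Throughout, $(X^0,S^0)$ is the starting pair, $0<\varepsilon<X^0\bullet S^0$, and $L=1+\log(X^0\bullet S^0/\varepsilon)$. The symbol $\tilde O$ hides powers of $\log 2n$.

Interior-point algorithms for CQSDO were developed by Nie and Yuan [11], Toh [17], and Wang and Bai [20], among others. Li, Cao and Chen [8] proved that a corrector-predictor algorithm needs $O(\sqrt n\,L)$ iterations. To our knowledge, no better bound has been published for the general problem. Each iteration needs a new Newton matrix, of order at least $N$ even when $m$ is small. With the matrix multiplication exponent $9/4$ of [12], inverting it densely costs $n^{9/2+o(1)}$ operations. For a single term $\Omega(X)=HXH$ with $H\succeq0$, Toh, Tütüncü and Todd [18] reduce the Newton system cheaply to order $m$. Their reduction does not cover general sums (1).

More is known for linear objectives. Huang et al. [5] solve semidefinite programs with $m=\Theta(n^2)$ in essentially the time of one dense inversion. Song and Zhang obtain $\tilde O(\sqrt m)$ iterations [15], and time $n^{13/4+o(1)}$ when $m=\Theta(n)$ [16], up to logarithmic factors in the accuracy. The last two results rely on the Newton system having order $m$. For linear programming, Jiang, Kyng and Zöcklein [6] recently gave a method with logarithmically many iterations. Each iteration consists of one inversion and a randomized coordinate method that uses the separability of the nonnegative orthant. Their work is the closest in aim to ours.

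Under the assumptions of [8], recalled in Section 2.1, we prove the following.

1. For every $\tau\in[1,n]$, CQSDO is solved in $O(\sqrt{n/\tau}\,L+\log\tau)$ iterations, each with one Newton matrix and $O(\tau\log 2n)$ solves (Theorem 5.1). The case $\tau=1$ gives the iteration bound of [8]. The case $\tau=n$ gives $O(L+\log n)$ iterations. With classical dense linear algebra, each of these has the same order of cost as an iteration of [8] (Corollary 5.2).

2. For the class (1), the total cost is $\tilde O((l\,n^{33/8+\zeta}+mn^3)L)$ operations in exact real arithmetic (Theorem 5.4). For bounded $l$ and $m\le n$, the exponent is $4.125$. It is $5$ for the algorithm of [8] with fast dense inversion, and $4.5$ for just one such inversion.

We reduce the number of Newton matrices, and the total number of solves does not decrease. We claim no bound on bit complexity. We also claim no arithmetic improvement for $\Omega=0$ or for the one-term case of [18].

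Several ingredients come from earlier work.

- Reusing a factorization inside a first-order method goes back to Nesterov and Nemirovsky [10]. Correcting the right-hand side to permit a longer step is the idea of Gondzio's centrality correctors [4].
- Taking the scaling as the iterate, and measuring proximity by a symmetrized divergence, follows Permenter [13], [14]. Related stability estimates for the central path are used in [6], [16]. Our scaling update uses the Chen–Harker–Kanzow–Smale parametrization, as does [6].
- The inner loop is Nemirovski's mirror-prox method [9] with matrix exponential weights, as in [1].
- The structured linear solver is the block Krylov–Hankel scheme of Eberly et al. [2]. We replace their random scaling by an explicit one.

The main new point is a corrector that needs only constant accuracy in the spectral norm, yet contracts the divergence to all later centers at once, up to an explicit additive term.

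Section 2 introduces the proximity measure and the search direction. Section 3 states the algorithm, and Section 4 analyzes it. The complexity bounds are in Section 5, and Section 6 concludes.

## 2. Preliminaries

We write $E$ for the identity matrix of order $n$, and $I$ for other identities. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

Operations are counted in exact real arithmetic. As in [8], functions of symmetric matrices are evaluated exactly. We charge $O(n^3)$ operations for a spectral decomposition of order $n$, and hence for a matrix square root or exponential.

Let $\omega\in(2,3]$ and $\omega'\in[3,4]$ be numbers such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, and an $n\times n$ matrix by an $n\times n^2$ matrix in $O(n^{\omega'})$ operations. One can always take $\omega'=\omega+1$. By [12] and [19, Corollary 1.2] (see also [16, Fact 2.1]), for every small $\zeta>0$ one can take

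$$
\omega=9/4+\zeta,\qquad \omega'=25/8+\zeta. \tag{2}
$$

### 2.1. The central path

Let $\mathcal F$ be the affine set of pairs $(X,S)\in\mathbf S^n\times\mathbf S^n$ that satisfy the linear equations of (P) and (D) for some $y$. No semidefiniteness is imposed. Any two pairs in $\mathcal F$ satisfy

$$
(X-X')\bullet(S-S')=(X-X')\bullet\Omega(X-X')\ge0. \tag{3}
$$

In particular, $X\bullet S$ is a convex function on $\mathcal F$.

For a nonsingular matrix $G$ and $\mu>0$, define the scaled set

$$
\mathcal F(G,\mu)=\Big\{\tfrac1{\sqrt\mu}\big(G^{-1}XG^{-T},\,G^TSG\big):\ (X,S)\in\mathcal F\Big\}.
$$

The inequality in (3) also holds on $\mathcal F(G,\mu)$.

**Standing assumptions** (as in [8]). The matrices $A_i$ are linearly independent. We are given $(X^0,S^0)\in\mathcal F$ with $X^0,S^0\succ0$, and we put $\mu^0=X^0\bullet S^0/n$. Let

$$
G_0=\Big[(X^0)^{1/2}\big((X^0)^{1/2}S^0(X^0)^{1/2}\big)^{-1/2}(X^0)^{1/2}\Big]^{1/2}
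$$

be the Nesterov–Todd scaling. It maps $(X^0,S^0)$ to a pair $(V,V)\in\mathcal F(G_0,\mu^0)$. We assume that $\|E-V\|_F\le1/8$.

Under these assumptions, for each $\nu>0$ there is a unique positive definite pair $(X(\nu),S(\nu))\in\mathcal F$ with $X(\nu)S(\nu)=\nu E$ (see [20]). These pairs form the central path. We measure the distance of a scaling $G$ from the $\nu$-center by

$$
h(G,\nu)=\mathrm{Tr}(\Xi+\Xi^{-1}-2E),\qquad \Xi=\tfrac1{\sqrt\nu}\,G^{-1}X(\nu)G^{-T}.
$$

This quantity is used only in the analysis. Note that $\Xi+\Xi^{-1}-2E\succeq0$, and that

$$
(r\Xi,\,r\Xi^{-1})\in\mathcal F(G,\mu)\qquad\text{for } r=\sqrt{\nu/\mu}. \tag{4}
$$

### 2.2. The new search direction

Fix $G$ and $\mu$, and put

$$
\bar A_i=G^TA_iG,\qquad \bar C=G^TCG/\sqrt\mu,\qquad \bar\Omega(X)=G^T\Omega(GXG^T)G.
$$

Let $\bar{\mathcal A}X=(\bar A_i\bullet X)_{i=1}^m$. For $U\in\mathbf S^n$, consider the Newton system

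$$
\bar{\mathcal A}\hat X=b/\sqrt\mu,\qquad \bar{\mathcal A}^*\hat y-\bar\Omega(\hat X)+\hat S=\bar C,\qquad \hat X+\hat S=U. \tag{5}
$$

The first two equations say that $(\hat X,\hat S)\in\mathcal F(G,\mu)$. The coefficient matrix is the usual Nesterov–Todd Newton matrix, and it depends only on $G$. With $M=I+\bar\Omega\succeq I$, the unique solution is given by

$$
(\bar{\mathcal A}M^{-1}\bar{\mathcal A}^*)\hat y=\frac b{\sqrt\mu}-\bar{\mathcal A}M^{-1}(U-\bar C),\qquad
\hat X=M^{-1}(U-\bar C)+M^{-1}\bar{\mathcal A}^*\hat y. \tag{6}
$$

Let $J$ be the linear part of the affine map $U\mapsto\hat X$. By (3), $JU\bullet(U-JU)\ge0$ for all $U$. Hence $J$ and $I-J$ are nonexpansive in the Frobenius norm.

For a pair $Y=(Y_1,Y_2)$ of positive semidefinite matrices, solve (5) with $U=2E+Y_1+Y_2$. Define the direction $B=B(Y)$ by

$$
\hat X=E+B+Y_1,\qquad \hat S=E-B+Y_2. \tag{7}
$$

The choice $Y=0$ gives the ordinary Newton direction. The purpose of $Y$ is to absorb the large eigenvalues of the step, so that $B$ has bounded spectral norm.

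The map $B(\cdot)$ is affine, with linear part $JY_2-(I-J)Y_1$. Therefore

$$
\|B(Y)-B(Y')\|\le\|Y_1-Y_1'\|_1+\|Y_2-Y_2'\|_1. \tag{8}
$$

Finally, put

$$
q(Y)=\hat X\bullet\hat S-n+\|B\|_F^2=Y_1\bullet(E-B)+Y_2\bullet(E+B)+Y_1\bullet Y_2. \tag{9}
$$

The first expression and (3) show that $q$ is convex.

## 3. The corrector-predictor algorithm

The algorithm maintains $G$ and $\mu$. They represent the positive definite pair $\sqrt\mu\,(GG^T,(GG^T)^{-1})$, whose product is $\mu E$. This pair need not be feasible. Exact feasibility is recovered by one solve at the end.

The corrector searches for $Y$ by exponential weights. For a symmetric matrix $\Theta$ of order $12n$, put

$$
\phi(\Theta)=\log\mathrm{Tr}\,e^\Theta,\qquad \pi(\Theta)=e^\Theta/\mathrm{Tr}\,e^\Theta.
$$

Let $P=\mathrm{diag}(P_1,P_2,P_3)\succeq0$ have blocks of orders $n$, $n$ and $10n$. Given $\tau>0$, define

$$
Y(P)=\tau(P_1,P_2),\qquad g(P)=\mathrm{diag}(B-E,\,-B-E,\,0),\quad\text{where } B=B(Y(P)).
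$$

The map $g$ is affine, and evaluating it takes one solve of (5).

> **Procedure Corrector$(G,\mu,\tau)$**
>
> $T:=\lceil20\tau\log12n\rceil$; $\Theta_0:=0$;
>
> **for** $j=1,\dots,T$ **do**
>
> $\qquad P^j:=\pi\big(\Theta_{j-1}+\tau^{-1}g(\pi(\Theta_{j-1}))\big)$;
>
> $\qquad \Theta_j:=\Theta_{j-1}+\tau^{-1}g(P^j)$;
>
> $B:=\frac1T\sum_{j=1}^TB(Y(P^j))$;
>
> $W:=\frac14B+\big(E+\frac1{16}B^2\big)^{1/2}$;
>
> **return** $G^+:=GW^{1/2}$.

The matrix $W$ is always positive definite. Every argument of $\pi$ in the procedure has the form

$$
\mathrm{diag}(\Lambda-cE,\,-\Lambda-cE,\,0),\qquad \Lambda\in\mathbf S^n,\ c\ge0. \tag{10}
$$

So an evaluation of $\pi$ needs one spectral decomposition of order $n$.

> **Algorithm: Long-step corrector-predictor algorithm for CQSDO**
>
> **Input:** a threshold $\tau\in[1,n]$, an accuracy $\varepsilon$, and $(X^0,S^0)$ as in Section 2.1.
>
> $\theta:=\frac1{100}\sqrt{\tau/n}$; $G:=G_0$; $\mu:=\mu^0$;
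>
> **while** $n\mu>\varepsilon$ **do**
>
> $\qquad$ *corrector step:* $G:=\mathrm{Corrector}(G,\mu,\tau)$;
>
> $\qquad$ *predictor step:* $\mu:=e^{-2\theta}\mu$;
>
> **while** $\tau>1/2$ **do**
>
> $\qquad G:=\mathrm{Corrector}(G,\mu,\tau)$; $\ \tau:=\frac{15}{16}\tau$;
>
> solve (5) with $U=2E$;
>
> **Output:** $(X,y,S)=\sqrt\mu\,(G\hat XG^T,\ \hat y,\ G^{-T}\hat SG^{-1})$.

## 4. Analysis of the algorithm

We use two known results.

**Lemma 4.1.** (Quantum Pinsker inequality; see [21, Chapter 5]) *If $P,P'\succ0$ have trace one, then*
$$\mathrm{Tr}\,P'(\log P'-\log P)\ge\tfrac12\|P'-P\|_1^2.$$

Apply this with $P=\pi(\Theta)$ and $P'=\pi(\Theta+\Delta)$. The left side equals $\Delta\bullet P'-\phi(\Theta+\Delta)+\phi(\Theta)$. Together with $\Delta\bullet(P'-P)\le\|\Delta\|\,\|P'-P\|_1$, this gives

$$
\phi(\Theta+\Delta)-\phi(\Theta)\ \le\ \Delta\bullet P'-\tfrac12\|P'-P\|_1^2\ \le\ \Delta\bullet P+\tfrac12\|\Delta\|^2. \tag{11}
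$$

**Lemma 4.2.** ([7], [3]; see [2] for this form) *Let $\mathcal H$ be a nonsingular block Hankel matrix with $t\times t$ blocks of order $s$. In $O(ts^\omega)$ operations, up to logarithmic factors, one can write $\mathcal H^{-1}$ as a difference of two products, each of two block triangular Hankel or Toeplitz matrices. By fast polynomial multiplication, $\mathcal H^{-1}$ can then be applied to one vector in $O(ts^2)$ operations and to $s$ vectors in $O(ts^\omega)$ operations, again up to logarithmic factors.*

Lemma 4.2 is needed only in Section 4.4.

### 4.1. Corrector step

We first relate the direction $B(Y)$ to an arbitrary point of the central path.

**Lemma 4.3.** *Let $\nu>0$, $r=\sqrt{\nu/\mu}$, $h=h(G,\nu)$ and $Z=\Xi-\Xi^{-1}$. For all $Y_1,Y_2\succeq0$, the matrix $B=B(Y)$ satisfies*

$$
B\bullet Z\ \ge\ h+\frac{\|B\|_F^2-q(Y)-n(1-r)^2}{r}, \tag{12}
$$

$$
B\bullet Z\ \le\ \|B\|\,h+h+\|B\|_F^2. \tag{13}
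$$

*Moreover, $\|Z\|_F^2\le h^2+4h$.*

**Proof.** By (3) and (4), $(\hat X-r\Xi)\bullet(\hat S-r\Xi^{-1})\ge0$. With (9), this reads

$$
r(\hat X\bullet\Xi^{-1}+\hat S\bullet\Xi)\le n-\|B\|_F^2+q(Y)+nr^2.
$$

By (7), and since $Y_1\bullet\Xi^{-1}\ge0$ and $Y_2\bullet\Xi\ge0$, the left side is at least $r(h+2n-B\bullet Z)$. Rearranging gives (12).

Next work in an orthonormal eigenbasis of $\Xi$, with eigenvalues $\xi_i$. Put $h_i=\xi_i+\xi_i^{-1}-2\ge0$ and $z_i=\xi_i-\xi_i^{-1}$. Then $z_i^2=h_i^2+4h_i$, which proves the bound on $\|Z\|_F$. It also gives $|z_i|\le h_i+2\sqrt{h_i}$. Hence

$$
B\bullet Z=\sum_iB_{ii}z_i\le\|B\|\,h+2\|B\|_F\sqrt h,
$$

and (13) follows. ∎

The next lemma describes what the inner loop achieves. It needs no assumption on $G$.

**Lemma 4.4.** *Let $0<\tau\le n$ and $\bar Y=\frac1T\sum_jY(P^j)$. The matrix $B$ computed by the corrector equals $B(\bar Y)$, and*

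$$
q(\bar Y)+\tau\max\{\|B\|-1,\,0\}\le\tau/16. \tag{14}
$$

**Proof.** The first claim holds because $B(\cdot)$ is affine.

Fix $j$. Put $P=\pi(\Theta_{j-1})$ and $\Theta'=\Theta_{j-1}+g(P)/\tau$, so that $P^j=\pi(\Theta')$. The two bounds in (11) give

$$
\begin{aligned}
\phi(\Theta')-\phi(\Theta_{j-1})&\le\tau^{-1}g(P)\bullet P^j-\tfrac12\|P^j-P\|_1^2,\\
\phi(\Theta_j)-\phi(\Theta')&\le\tau^{-1}\big(g(P^j)-g(P)\big)\bullet P^j+\tfrac1{2\tau^2}\|g(P^j)-g(P)\|^2.
\end{aligned}
$$

By (8), $\|g(P^j)-g(P)\|\le\tau\|P^j-P\|_1$. Adding the two inequalities therefore yields

$$
\phi(\Theta_j)-\phi(\Theta_{j-1})\le\tau^{-1}g(P^j)\bullet P^j.
$$

We have $\phi(\Theta_0)=\log12n$. Since $\Theta_T=\frac T\tau\,\mathrm{diag}(B-E,-B-E,0)$, we also have

$$
\phi(\Theta_T)\ge\lambda_{\max}(\Theta_T)=\frac T\tau\max\{\|B\|-1,0\}.
$$

Write $Y^j=Y(P^j)$. By (9), $\tau g(P^j)\bullet P^j=Y_1^j\bullet Y_2^j-q(Y^j)$. Summing over $j$ and multiplying by $\tau^2/T$, we obtain

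$$
\frac1T\sum_jq(Y^j)+\tau\max\{\|B\|-1,0\}\le\frac{\tau^2\log12n}{T}+\frac1T\sum_jY_1^j\bullet Y_2^j.
$$

The first term on the right is at most $\tau/20$. For the second, recall that $P^j=\pi(\Theta')$ with $\Theta'$ of the form (10). Since $\mathrm{Tr}\,e^{\Theta'}\ge10n$,

$$
Y_1^j\bullet Y_2^j=\frac{\tau^2\,n\,e^{-2c}}{(\mathrm{Tr}\,e^{\Theta'})^2}\le\frac{\tau^2}{100n}\le\frac\tau{100}.
$$

Now (14) follows from the convexity of $q$ and from $\frac1{20}+\frac1{100}<\frac1{16}$. ∎

We can now estimate the effect of one corrector step on the distance to every later center.

**Lemma 4.5.** *Let $0<\tau\le n$, $h(G,\mu)\le\tau/4$ and $G^+=\mathrm{Corrector}(G,\mu,\tau)$. For every $\nu=r^2\mu$ with $0<r\le1$,*

$$
h(G^+,\nu)\le\frac78\,h(G,\nu)+\frac1{4r}\Big(\frac\tau{16}+n(1-r)^2\Big).
$$

**Proof.** First take $\nu=\mu$ in Lemma 4.3. Comparing (12) with (13) gives

$$
q(\bar Y)\ge-\|B\|\,h(G,\mu)\ge-\|B\|\,\tau/4.
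$$

By (14), $\|B\|-1\le\frac1{16}+\frac14\|B\|$. Hence $\|B\|\le2$.

Now let $\nu=r^2\mu$, and let $\Xi$, $Z$ and $h$ refer to $(G,\nu)$. Passing from $G$ to $G^+$ replaces $\Xi$ by $W^{-1/2}\Xi W^{-1/2}$. Since $W^{-1}=-\frac14B+(E+\frac1{16}B^2)^{1/2}$, we get

$$
h(G^+,\nu)=\big(E+\tfrac1{16}B^2\big)^{1/2}\bullet(\Xi+\Xi^{-1})-\tfrac14B\bullet Z-2n.
$$

We have $(E+\frac1{16}B^2)^{1/2}\preceq E+\frac1{32}B^2$. Also, because $\|B\|\le2$,

$$
B^2\bullet(\Xi+\Xi^{-1})=2\|B\|_F^2+B^2\bullet(\Xi+\Xi^{-1}-2E)\le2\|B\|_F^2+4h.
$$

Consequently,

$$
h(G^+,\nu)\le\tfrac98h+\tfrac1{16}\|B\|_F^2-\tfrac14B\bullet Z.
$$

Insert (12). The resulting coefficient of $\|B\|_F^2$ is $\frac1{16}-\frac1{4r}<0$, and $q(\bar Y)\le\tau/16$ by (14). This proves the lemma. ∎

### 4.2. Predictor step

Let $G_k$ and $\mu_k=e^{-2k\theta}\mu^0$ be the iterates after $k$ passes through the first loop. To control the predictor steps, we fix the target $\mu_k$ and follow its distance from all the earlier scalings.

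**Lemma 4.6.** *All iterates of the first loop satisfy $h(G_k,\mu_k)\le\tau/4$.*

**Proof.** We begin with $G_0$. Let $\nu=r^2\mu^0$. Applying (3) to $(V,V)$ and the pair (4) gives

$$
r\,V\bullet(\Xi+\Xi^{-1}-2E)\le\|V-rE\|_F^2\le2\Big(\frac1{64}+n(1-r)^2\Big).
$$

Since $V\succeq\frac78E$, it follows that

$$
h(G_0,r^2\mu^0)\le\frac{16}{7r}\Big(\frac1{64}+n(1-r)^2\Big). \tag{15}
$$

In particular, $h(G_0,\mu_0)\le1/28\le\tau/4$.

Suppose that the claim holds for all indices below $k$. For $j=k,\dots,1$, apply Lemma 4.5 at $(G_{k-j},\mu_{k-j})$ with target $\nu=\mu_k$. Here $r=e^{-j\theta}$ and $1-r\le j\theta$. Chaining these inequalities gives

$$
h(G_k,\mu_k)\le\Big(\frac78\Big)^kh(G_0,\mu_k)+\frac14\sum_{j=1}^k\Big(\frac78\Big)^{j-1}e^{j\theta}\Big(\frac\tau{16}+j^2n\theta^2\Big).
$$

We have $n\theta^2=10^{-4}\tau$ and $e^\theta\le1.011$, so $\frac78e^\theta\le\rho:=\frac89$. Furthermore,

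$$
k^2\rho^k\le40,\qquad \sum_{j\ge1}\rho^{j-1}=9,\qquad \sum_{j\ge1}j^2\rho^{j-1}=1377.
$$

By (15) and $\tau\ge1$, the first term is at most

$$
\tfrac1{28}+\tfrac{16}7\cdot40\cdot10^{-4}\tau\le0.05\,\tau.
$$

The second term is at most $\frac{1.011}4\big(\frac9{16}+0.1377\big)\tau\le0.18\,\tau$. Their sum is below $\tau/4$. ∎

### 4.3. The duality gap of the output

**Lemma 4.7.** *The output of the algorithm is strictly feasible for (P) and (D), and $X\bullet S\le\varepsilon$.*

**Proof.** By Lemma 4.6, $h(G,\mu)\le\tau/4$ when the second loop starts. Lemma 4.5 with $r=1$ gives

$$
h(G^+,\mu)\le\frac7{32}\tau+\frac1{64}\tau=\frac14\cdot\frac{15}{16}\tau.
$$

So the second loop preserves the inequality $h(G,\mu)\le\tau/4$, and it ends with $h=h(G,\mu)\le1/8$.

The last solve corresponds to $Y=0$, for which $q(Y)=0$. By (12) with $r=1$, we have $\|B\|_F^2\le B\bullet Z$. Thus

$$
\|B\|_F\le\|Z\|_F\le\sqrt{h^2+4h}<1.
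$$

Hence $\hat X=E+B$ and $\hat S=E-B$ are positive definite. The linear equations hold by (5), and $X\bullet S=\mu(n-\|B\|_F^2)\le n\mu\le\varepsilon$. ∎

### 4.4. Solving the Newton systems

For the class (1), system (5) can be prepared for repeated solves without forming its matrix. We follow the scheme of [2]. It needs a nonsingular block Krylov matrix, which the next lemma supplies deterministically.

**Lemma 4.8.** *Let $M$ be a symmetric matrix of order $st$ with $I\preceq M\preceq\kappa I$. Put $\sigma=10t\sqrt\kappa$ and*

$$
\Sigma=\mathrm{diag}(I_s,\sigma I_s,\dots,\sigma^{t-1}I_s),\qquad \tilde M=\Sigma M\Sigma,\qquad Q=(I_s,\dots,I_s)^T\in\mathbb R^{st\times s}.
$$

*Then $K=(Q,\tilde MQ,\dots,\tilde M^{t-1}Q)$ is nonsingular.*

**Proof.** We have $\Sigma^2\preceq\tilde M\preceq\kappa\Sigma^2$. By the monotonicity of eigenvalues, $\tilde M$ has exactly $s$ eigenvalues in each of the disjoint intervals $[\sigma^{2j},\kappa\sigma^{2j}]$, $0\le j<t$. Let $\mathcal V_j$ be the corresponding invariant subspaces.

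Let $v\in\mathcal V_j$ be a unit vector with blocks $v_0,\dots,v_{t-1}$. Then

$$
\|\Sigma v\|^2\le v^T\tilde Mv\le\kappa\sigma^{2j},\qquad
\|\Sigma^{-1}v\|^2\le\kappa\,v^T\tilde M^{-1}v\le\kappa\sigma^{-2j}.
$$

Hence $\|v_i\|\le\sqrt\kappa\,\sigma^{-|i-j|}\le1/(10t)$ for $i\ne j$. Since $Q^Tv=\sum_iv_i$, we conclude that

$$
\tfrac12\|v\|\le\|Q^Tv\|\le2\|v\|\qquad\text{for all } v\in\mathcal V_j. \tag{16}
$$

Suppose that $K^Tz=0$ with $z\ne0$. Write $z=\sum_jz_j$ with $z_j\in\mathcal V_j$. For $0\le k<t$, put

$$
a_{j,k}=\|\tilde M^kz_j\|,\qquad a_k=\max_ja_{j,k}>0,\qquad \mathcal I_k=\{j:\ a_{j,k}\ge a_k/(4t)\}.
$$

Each set $\mathcal I_k$ has at least two elements. Otherwise (16) would give

$$
\|Q^T\tilde M^kz\|\ge\frac{a_k}2-2(t-1)\frac{a_k}{4t}>0,
$$

contrary to $K^Tz=0$.

Now let $k<t-1$ and $j<j'=\max\mathcal I_k$. Then

$$
a_{j,k+1}\le\kappa\sigma^{2j}a_k\le4t\kappa\sigma^{2j}a_{j',k}\le4t\kappa\sigma^{-2}a_{j',k+1}\le\frac{a_{k+1}}{25t},
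$$

so $j\notin\mathcal I_{k+1}$. Therefore $\max\mathcal I_{k+1}>\min\mathcal I_{k+1}\ge\max\mathcal I_k$. Since $\max\mathcal I_0\ge1$, we obtain $\max\mathcal I_{t-1}\ge t$, which is impossible. ∎

**Lemma 4.9.** *Let $\Omega$ have the form (1), and let $s$ be an integer with $\max\{m,n\}\le s\le n^2$. Given $G$ and $\mu$, a preparation costing*

$$
\mathcal T_f=\tilde O\big(l\,n^{1+\omega'}+n^2s^{\omega-1}\big)
$$

*operations allows (5) to be solved exactly, for any $U$, in*

$$
\mathcal T_s=\tilde O\big(l\,n^{2+\omega}/s+n^2s\big)
$$

*operations.*

**Proof.** Compute $\bar C$, the matrices $\bar A_i$, and $\bar H_i=G^TH_iG$. This costs $O((l+m)n^\omega)$, which is within $\mathcal T_f$. We have $\bar\Omega(X)=\sum_i\bar H_i^TX\bar H_i$. Thus $I\preceq M\preceq\kappa I$ with $\kappa=1+\sum_i\|\bar H_i\|_F^2$.

Identify $\mathbf S^n$ with $\mathbb R^N$ through its standard orthonormal basis. Let $t=\lceil N/s\rceil$, and pad $M$ with an identity block to order $st\le2n^2$. By Lemma 4.8,

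$$
\mathcal H=K^T\tilde MK=\big(Q^T\tilde M^{i+j+1}Q\big)_{i,j=0}^{t-1}
$$

is a positive definite block Hankel matrix, and

$$
M^{-1}=\Sigma K\mathcal H^{-1}K^T\Sigma. \tag{17}
$$

*Basic products.* Applying $Q$, $Q^T$ or $\Sigma$ to a vector costs $O(n^2)$. Applying $\tilde M$ costs $O(ln^\omega)$.

To apply $\bar\Omega$ to $n$ symmetric matrices at once, form $\bar H_i^T(X_1,\dots,X_n)$ for each $i$, transpose each block, multiply by $\bar H_i^T$ again, and sum over $i$. This costs $O(ln^{\omega'})$. Hence $\tilde M$ can be applied to $s$ vectors in $O(lsn^{\omega'-1})$ operations.

*The Hankel matrix.* The blocks of $\mathcal H$ are obtained from $2t-1$ such block products, at a total cost of $O(ln^{1+\omega'})$. Lemma 4.2 then prepares $\mathcal H^{-1}$ in $\tilde O(ts^\omega)=\tilde O(n^2s^{\omega-1})$ operations.

*Applying $M^{-1}$.* The matrix $K$ is not stored. A product with $K^T$ needs $t-1$ products with $\tilde M$ and $t$ products with $Q^T$. By Horner's rule, a product with $K$ has the same cost. So (17) applies $M^{-1}$ to one vector within the bound $\mathcal T_s$. With block products, it applies $M^{-1}$ to $s$ vectors within the bound $\mathcal T_f$.

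*The constraints.* Since $m\le s$, the matrix $M^{-1}\bar{\mathcal A}^*$ can be computed and stored within the bound $\mathcal T_f$. Forming and inverting the positive definite matrix $\bar{\mathcal A}M^{-1}\bar{\mathcal A}^*$ costs $O(ts^\omega)$.

After this preparation, (6) needs one application of $M^{-1}$ and $O(mn^2)$ further operations. ∎

## 5. Iteration and arithmetic complexity

All results of this section are under the standing assumptions of Section 2.1. We count each call of the corrector, and the final solve, as one iteration.

**Theorem 5.1.** *Let $\Omega$ be any self-adjoint positive semidefinite operator, and let $\tau\in[1,n]$. The algorithm returns a strictly feasible triple $(X,y,S)$ with $X\bullet S\le\varepsilon$ after at most*

$$
\Big\lceil50\sqrt{\frac n\tau}\,\log\frac{X^0\bullet S^0}{\varepsilon}\Big\rceil+\lceil16\log2\tau\rceil+1
$$

*iterations. Each iteration uses one Newton matrix, at most $2\lceil20\tau\log12n\rceil$ solves with it, and $O(\tau n^3\log2n)$ other operations.*

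**Proof.** The output is correct by Lemma 4.7. Since $n\mu_k=e^{-2k\theta}X^0\bullet S^0$ and $1/(2\theta)=50\sqrt{n/\tau}$, the first term bounds the length of the first loop. Since $15/16\le e^{-1/16}$, the second term bounds the length of the second loop. Within one call of the corrector, $G$ and $\mu$ are fixed, and each of $g$ and $\pi$ is evaluated $2T$ times. ∎

**Corollary 5.2.** *For $\tau=n$, the algorithm needs*

$$
O\Big(\log\frac{X^0\bullet S^0}\varepsilon+\log2n\Big)
$$

*iterations. If $X^0=S^0=E$ and $\varepsilon\le1/2$, this is $O(\log(n/\varepsilon))$. If $\Omega$ is given by its matrix or in the form (1), each iteration costs $O(n^6)$ operations with classical dense linear algebra.*

**Proof.** The iteration bound is Theorem 5.1. Forming and factorizing the matrices in (6) costs $O(n^6)$, as it does in [8]. The $O(n\log2n)$ solves cost $O(n^4)$ each. ∎

For an arbitrary linear solver, $\tau$ can be chosen to balance preparation against solves.

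**Corollary 5.3.** *Suppose that, for every $G$ and $\mu$, system (5) can be prepared in $\mathcal T_f$ operations and then solved in $\mathcal T_s$ operations per right-hand side, where $\mathcal T_f\ge\mathcal T_s\ge n^3$. Then the output of Theorem 5.1 can be computed in*

$$
\tilde O\Big(\big(\mathcal T_f+\sqrt{n\,\mathcal T_f\,\mathcal T_s}\big)L\Big)
$$

*operations.*

**Proof.** Take $\tau=\min\{n,\mathcal T_f/\mathcal T_s\}$. There are $\tilde O(\sqrt{n/\tau}\,L)$ iterations, and each costs $\tilde O(\mathcal T_f)$. ∎

With the same solver, the bound for the algorithm of [8] is $O(\sqrt n\,\mathcal T_fL)$. Our last result combines Theorem 5.1 with the solver of Section 4.4.

**Theorem 5.4.** *Let $\Omega$ have the form (1), with arbitrary dense matrices $H_i$ and $A_i$. In the exact arithmetic model of Section 2, a strictly feasible triple with $X\bullet S\le\varepsilon$ can be computed deterministically in*

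$$
\tilde O\big((l\,n^{33/8+\zeta}+mn^3)\,L\big) \tag{18}
$$

*operations, for every fixed $\zeta>0$. If only square matrix multiplication with exponent $\omega\in(2,3]$ is used, the bound is*

$$
\tilde O\big((l\,n^{2+\omega}+m^{\omega-1}n^2+mn^3)\,L\big). \tag{19}
$$

**Proof.** Run the algorithm with $\tau=n$, and use Lemma 4.9 with $s=\max\{m,\lceil n^{\omega/2}\rceil\}$. Linear independence of the $A_i$ gives $m\le N$, so $s\le n^2$. There are $\tilde O(L)$ iterations. Each costs

$$
\tilde O(\mathcal T_f+n\mathcal T_s+n^4)=\tilde O\big(l\,n^{1+\omega'}+n^2s^{\omega-1}+l\,n^{3+\omega/2}+mn^3\big).
$$

For (18), use (2), assuming without loss of generality that $\zeta\le1/4$. Both $1+\omega'$ and $3+\omega/2$ are then at most $33/8+\zeta$. Also $s^{\omega-2}\le n$, so

$$
n^2s^{\omega-1}\le n^3s=O(mn^3+n^{3+\omega/2}).
$$

For (19), take $\omega'=\omega+1$. Since $2\le\omega\le3$, we have $3+\omega/2\le2+\omega$ and $n^2s^{\omega-1}=O(m^{\omega-1}n^2+n^{2+\omega})$. ∎

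**Remark 1.** The gain over dense inversion does not depend on (2). For bounded $l$ and $m\le n$, the exponent in (19) is $2+\omega$. For every $\omega>2$, this is smaller than the exponent $2\omega$ of one dense inversion. With classical matrix multiplication the bound is $\tilde O(n^5L)$, against $O(n^{6.5}L)$ for a dense implementation of [8].

**Remark 2.** Both parts of the argument are needed. With the solver of Lemma 4.9, the $O(\sqrt n\,L)$ Newton matrices of [8] would give the exponent $37/8$, which is larger than $9/2$.

**Remark 3.** Lemma 4.9 uses (1) only to apply $\bar\Omega$ and to bound its norm. Suppose instead that $\Omega(X)=R\circ X$ is the entrywise product with a symmetric nonnegative matrix $R$. Then applying $\bar\Omega$ takes two congruences and $O(n^2)$ other operations, and one can take $\kappa=1+\|G\|_F^4\max_{i,j}R_{ij}$. So (18) and (19) hold with $l=1$. This covers the entrywise weighted nearest correlation matrix problem, where $m=n$.

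## 6. Concluding remarks

From a start near the central path, CQSDO can be solved with $O(L+\log n)$ Newton matrices and $O(n\log n)$ solves for each. The parameter $\tau$ interpolates between this bound and the classical $O(\sqrt n\,L)$. For a bounded number of terms in (1) and $m\le n$, the whole run has a smaller arithmetic exponent than the best known dense inversion of one Newton matrix.

The solver of Section 4.4 produces numbers of very different magnitudes. Theorem 5.4 is therefore a statement about exact arithmetic, and a finite-precision counterpart remains open. Theorem 5.1 does not depend on that solver. We also do not know whether the $\tilde O(\tau)$ solves per corrector step are necessary.
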